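# THE GREEDY PROCEDURE FOR NONSEPARABLE ALLOCATION MODELS: STRUCTURAL CONDITIONS FOR OPTIMALITY UNDER ALL DATA

Claude

*Autonomous unpublished manuscript*

Allocation models often contain auxiliary variables that are tied together by linear equations. If these equations describe a network, the greedy procedure is known to be optimal. We prove a converse for arbitrary real matrices. With divisible resources, the procedure is optimal for all right-hand sides, two-sided bounds and separable, concave, piecewise linear returns if and only if row operations turn the model into a network whose links are subsystems joining at most three nodes. For rational matrices this condition can be tested in polynomial time, and it remains necessary for discrete resources. We also show that a divisible linear model whose feasible region is a polymatroid for all right-hand sides and bounds generates only network-based polymatroids. For discrete models without auxiliary variables, we determine the pairs of objective and region for which the procedure stays optimal under translations and separable concave perturbations.

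---

Many allocation models do not restrict the activities directly. A set $T$ of activities is supplied by a set $E$ of *processes*, such as shipments or production runs, and the restrictions apply to the process levels $x$:

$$\begin{aligned}&\text{maximize}\quad \sum_{t\in T}g_t(z_t)+\sum_{e\in E}g_e(x_e)\\&\text{subject to}\quad Ax=b,\quad l\le x\le u,\quad 0\le z\le Cx+c.\end{aligned}\tag{L}$$

We call the pair of real matrices $(A,C)$ the *model*. The *data* are the finite vectors $b,c,l,u$ and the concave, piecewise linear functions $g$. Only feasible data are considered. Let $F$ be the set of feasible $z$, and let $r(z)$ be the best objective value attainable with $z$. As a rule, $r$ is not separable.

The *greedy* or *marginal allocation algorithm* (MAA) starts at $z=0$ and repeatedly raises an activity with the largest marginal return, until no marginal return is positive. In the divisible case the activity is raised for as long as its marginal return is unchanged. In the discrete case $x$ and $z$ are integer, and it is raised by one unit.

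Edmonds (1970) showed that the procedure maximizes linear objectives over polymatroids. Federgruen and Groenevelt (1986) extended this to weakly concave orders. They noted that the polymatroid property is hard to verify, and therefore listed classes of models that have it automatically. Two of these, tree-structured models and the networks of Megiddo (1974), have it whatever the capacities. Murota and Shioura (1999) showed that the procedure maximizes every M$^\natural$-concave function, and networks induce such functions (Murota 2003).

This paper asks whether other structures make the procedure optimal for all data. Our results are as follows.

(a) For divisible resources, the MAA solves (L) for all data if and only if the model is a network of blocks, each attached to at most three nodes (Theorem 2). For rational matrices this can be tested in polynomial time (Proposition 1).

(b) If gains are allowed, the same structure characterizes the divisible models whose outputs are substitutes for all data (Theorem 3).

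(c) If we require only that the divisible region $F$ be a polymatroid for all data, then $F$ is still always one of Megiddo's polymatroids (Theorem 4).

(d) In discrete models with an arbitrary objective, optimality under translations and separable concave perturbations requires that the objective aggregate over every essential constraint group. Together with the polymatroid property and local substitutability, this is also sufficient (Theorem 5).

Substitution in networks was studied by Gale and Politof (1981) and Granot and Veinott (1985), and in networks with gains by Chen, Im and Petety (2024). Chen, Long and Qi (2021) give lattice-type conditions on a feasible set under which optimization preserves supermodularity. Our concern is the opposite direction, from a behavioral property to the form of the matrix.

The closest earlier work lies in matroid theory. Seymour (1986) described the binary matroids in which three given elements lie in no common circuit. Geelen, Gerards and Whittle (2026) treat an independent set of at least four elements, no three in a circuit, in a vertically 5-connected representable matroid. They obtain a representation with at most two nonzero entries per column; without the connectivity assumption, further matroids are attached by sums of order up to four. Theorem 1 is a signed counterpart. Its hypothesis is stronger, but it applies to any number of activities, gives positive gains and excludes the sums of order four. Our proof uses neither result.

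Section 1 contains notation. Section 2 studies two small configurations, from which Section 3 derives the structure theorem. Section 4 applies it to (L), and Section 5 treats bounds on groups of activities. Section 6 lists limitations and related problems.

## 1. Notation and Preliminaries

Write $\langle X\rangle$ for the span of $X$. Matroid terms follow Oxley (2011).

A *system* $(E,T)$ consists of a finite family $E$ of real vectors (processes) and a linearly independent set $T$ (terminals). A model gives a system whose processes are the columns of $\binom AC$ and whose terminals are the unit vectors of the rows of $C$. For $S\subseteq E$ let

$$\partial x=\sum_e x_e\,e,\qquad Z(S)=\{x\in\mathbf R^S:\partial x\in\langle T\rangle\}.$$

For a model, $Z(E)=\ker A$, and $\partial x=Cx$ on this space.

A *circuit* is a nonzero $x\in Z(E)$ with minimal support. If $\partial x\ne0$, we call $\partial x$ a *trade-off*. The *port* of $S$ is $\langle S\rangle\cap\langle T\rangle=\partial Z(S)$. Circuits span $Z(S)$, so ports are spanned by trade-offs. Hence $y\neq0$ is a trade-off if and only if some set has port $\langle y\rangle$.

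An *arc* on $T$ is a vector in $\langle T\rangle$ with at most one positive and at most one negative coordinate. A system is *substitutive* if all its trade-offs are arcs. We freely rescale processes by nonzero numbers and terminals by positive numbers.

A set of processes is *connected* if its matroid modulo $\langle T\rangle$ is connected. The components of $E$ are its *pieces*. To *contract* a set $K$ that is independent modulo $\langle T\rangle$ is to pass to the quotient by $\langle K\rangle$. The new port of $S$ is the old port of $S\cup K$. Thus every *minor* of a substitutive system, obtained by deletions and contractions, is substitutive.

**Lemma 1.** *If $(E,W)$ is substitutive and $T\subseteq W$, then $(E,T)$ is substitutive.*

**Proof.** We may assume $W=T+w$. Let $S$ have port $\langle y\rangle$ on $T$. Its port on $W$ is spanned by at most two nonzero arcs. If one of them avoids $w$, it is a multiple of $y$. Otherwise they can be scaled to $w-\xi$ and $w-\xi'$, where $\xi,\xi'$ are nonnegative multiples of terminals. Then $y$ is a multiple of $\xi-\xi'$. ∎

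A *coordinate plane* is the span of two terminals. A *triangle* is a plane $\langle t_1-t_2,\,t_2-t_3\rangle$, where the $t_i$ are positive multiples of distinct terminals. The only arcs in a triangle are the multiples of the three differences $t_i-t_j$.

**Lemma 2.** *Three pairwise independent arcs with sum zero either lie in a coordinate plane or have, up to a common sign, the form $t_1-t_2,\ t_2-t_3,\ t_3-t_1$.*

**Proof.** A terminal that occurs in one of the arcs occurs in at least two. So at most three terminals occur. If three do, each occurs in exactly two arcs, with opposite coefficients. ∎

## 2. Tripods and Knots

We recover the nodes of a network one at a time. A vector $p\notin\langle T\rangle$ is a *joint* if $(E,T+p)$ is substitutive.

A *tripod* with *center* $p$ is a set $Y$ of processes, partitioned into nonempty *legs* $L_1,L_2,L_3$, with the following properties after rescaling.

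(T1) $\sum_{e\in L_i}e=p-t_i$, where $t_1,t_2,t_3$ are positive multiples of distinct terminals.

(T2) The vector $p$, the members of $Y$ and the remaining (*outside*) terminals are linearly independent.

**Lemma 3.** *Let $S$ be connected, with a port of dimension $d\ge2$. Then $S$ has three pairwise independent trade-offs. If $d\ge3$ and the system is substitutive, then $S$ contains a tripod.*

**Proof.** The linear forms $x\mapsto x_e$ on $Z(S)$ represent the dual matroid. Identifying proportional forms gives a simple connected matroid $D$ of rank at least two. Call $f\in D$ *removable* if $D/f$ is connected. Deleting the processes that give a removable $f$ leaves a connected set $S'$ with $Z(S')=\ker f$.

We claim that at every nonzero $x\in Z(S)$ at least two removable forms are nonzero. At least two forms are nonzero at $x$, because $D$ has no coloop. Suppose one of them, $f$, is not removable. Then $D$ is the parallel connection at $f$ of connected matroids $D_i+f$, where the $D_i$ are the components of $D/f$ (Oxley, Section 7.1).

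It suffices to show that each such $D_i$ contains a removable form that is nonzero at $x$. Since $D_i$ spans $f$, it contains some $f'$ with $f'(x)\neq0$. The set $D\setminus D_i$ is connected and does not span $f'$, so it lies in one component of $D/f'$. If $f'$ is not removable, another component is a proper subset of $D_i$. The claim follows by induction on $|D_i|$.

If $\partial x=0$ for some nonzero $x\in Z(S)$, remove a removable form that is nonzero at $x$. The port does not change. We may therefore assume that $\partial$ is injective. Further removals give $\dim Z(S)=2$. A connected $D$ then has at least three forms, and their kernels give pairwise independent trade-offs.

If $d\ge3$, pause at $\dim Z(S)=3$. There are at least four removable forms: apply the claim to an $x$ at which two of them vanish. Their removals give four distinct planes as ports. A three-dimensional port contains at most three coordinate planes, so by Lemma 2 one removal gives a triangle.

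Exactly three forms then remain. Scale them to sum to zero, and let $L_1,L_2,L_3$ be the corresponding sets of processes. Scale the processes so that $x_e$ equals the $i$th form on $L_i$, and put $s_i=\sum_{e\in L_i}e$. The trade-offs are the multiples of the $s_i-s_j$. By Lemma 2 we may assume $s_i-s_j=t_j-t_i$. So $p=s_i+t_i$ satisfies (T1), and (T2) follows by counting dimensions. ∎

For $U\subseteq L_i$ put $p_U=p-\sum_{e\in U}e$. Thus $p_\varnothing=p$ and $p_{L_i}=t_i$. The next lemma, in the spirit of Tutte's method of bridges, describes how a process can attach to a tripod.

**Lemma 4.** *Let $Y$ be a tripod in a substitutive system, and let $h\in\langle T\cup Y\rangle$ be a process that lies in no tripod with center $p$. Then $h$ is an arc on the outside terminals or a multiple of $p_U-\xi$. Here $U$ is a subset of a leg, and $\xi$ is zero, a positive multiple of an outside terminal, or a positive multiple of $p_{U'}$ for a nonempty subset $U'$ of another leg.*

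**Proof.** Write $h=\sigma p-\sum_{e\in Y}G(e)e+h_0$, with $h_0$ in the span of the outside terminals. Let $\{i,j,k\}=\{1,2,3\}$, $e\in L_i$ and $f\in L_j$. Contracting $Y-e-f$ sends $h$ to

$$G(e)\,t_i+G(f)\,t_j+\bigl(\sigma-G(e)-G(f)\bigr)t_k+h_0, \tag{1}$$

which must be an arc. So nonzero values of $G$ on different legs have opposite signs, and $G$ vanishes on some leg.

If $G$ has nonzero values on two legs, then $h_0=0$, and any two such values from different legs add up to $\sigma$. Hence $h$ is a multiple of $p_U-\mu p_{U'}$ with $\mu>0$.

Now let $G$ vanish outside $L_i$. If all its values lie in $\{0,\sigma\}$, then $h=\sigma p_U+h_0$, and (1) gives the stated form. Otherwise $G$ takes a value $\gamma\notin\{0,\sigma\}$. By (1), $h_0=0$ and $\gamma(\sigma-\gamma)<0$. Moreover,

$$h+\sum_{e\in L_i}(G(e)-\gamma)e=(\sigma-\gamma)\Bigl(p-\frac{\gamma}{\gamma-\sigma}\,t_i\Bigr).$$

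Replacing $\{e\in L_i:G(e)=\gamma\}$ by $h$ therefore gives a tripod with center $p$, which was excluded. ∎

The center of a tripod need not be a joint. The obstruction is a *knot*: three pairs of processes such that

(K1) modulo $\langle T\rangle$, the pairs lie in three distinct directions of a plane; and

(K2) each pair has a trade-off, and these three trade-offs are pairwise independent.

**Lemma 5.** *If a substitutive system has a tripod whose center is not a joint, then some minor contains a knot.*

**Proof.** Pass to a smallest minor with such a tripod $Y$. Choose $X\subseteq E$ whose port on $T+p$ is spanned by one vector that is not an arc. A member of $X$ outside $\langle T\cup Y\rangle$ could be contracted, and so could a member of a leg with at least two processes. A leg with one process is the arc $p-t_i$, which cannot belong to $X$. These remarks apply to every tripod with center $p$, so Lemma 4 applies to all members of $X$.

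Suppose that on each leg the sets $U,U'$ occurring in $X$ form a chain. Extend these chains to maximal ones. The corresponding points $p_U$ and the outside terminals form a basis $W$ of $\langle T\cup Y\rangle$, which contains $T+p$ up to positive scaling. Every member of $X$ is an arc on $W$, so $(X,W)$ is substitutive. By Lemma 1 so is $(X,T+p)$, a contradiction.

We may therefore assume that $X$ contains $h=p_U-\xi$ and $\tilde h=p_{\tilde U}-\tilde\xi$, with $U,\tilde U\subseteq L_1$ incomparable. Choose $e\in U\setminus\tilde U$ and $f\in\tilde U\setminus U$, and contract the rest of $L_1$. Then

$$h=f+t_1-\xi,\qquad \tilde h=e+t_1-\tilde\xi,\qquad e+f=p-t_1 .$$

Let $\{j,k\}=\{2,3\}$ and $e'\in L_j$. If we also contract $L_k$ and $L_j-e'$, then $p$ becomes $t_k$ and $\{h,\tilde h\}$ supports a circuit. Hence

$$t_1+t_k-\xi-\tilde\xi\quad\text{becomes an arc.} \tag{2}$$

In particular, $\xi$ or $\tilde\xi$ becomes a positive multiple of $t_k$. Note that for $U'$ in leg 2 or 3, the point $p_{U'}$ becomes $t_j$ if $e'\in U'$ and $t_k$ otherwise. Since $j$ and $e'$ are arbitrary, we must have $\xi=\mu p_{U'}$ and $\tilde\xi=\tilde\mu p_{U''}$, with $\mu,\tilde\mu>0$ and with $U',U''$ nonempty and disjoint. Choose $e'\in U'$ and $f'\in U''$.

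*Case 1: $U'$ and $U''$ lie in different legs*, say $L_2$ and $L_3$. Contract $L_2-e'$ and $L_3-f'$. The pairs $\{h,f\}$, $\{\tilde h,e\}$, $\{e',f'\}$ have directions $f$, $e$, $e+f$. Their trade-offs are $t_1-\mu t_2$, $t_1-\tilde\mu t_3$, $t_2-t_3$. They form a knot.

*Case 2: both lie in one leg*, say $L_2$. By (2), $t_1-\mu t_2+(1-\tilde\mu)t_3$ is an arc, so $\tilde\mu=1$. Likewise $\mu=1$. Contract $L_3$ and $L_2-e'-f'$. Then $h=e'-e$ and

$$e+f=t_3-t_1,\qquad e'+f'=t_3-t_2,\qquad h+\tilde h=t_1-t_2 .$$

These three pairs form a knot. ∎

The next two lemmas show that a knot can be attached to the rest of the system in at most two dimensions.

**Lemma 6.** *Let $N$ be a knot in a substitutive system with $E\subseteq\langle N\cup T\rangle$. Then the port of $N$ is a plane, and every process outside $\langle T\rangle$ lies in $\langle N\rangle$.*

**Proof.** Scale the pairs to $n_i\pm\delta_i$ $(i=1,2,3)$, with $\delta_i$ and $m=n_1+n_2+n_3$ in $\langle T\rangle$. The $\delta_i$ and the eight vectors $m\pm\delta_1\pm\delta_2\pm\delta_3$ are arcs.

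For any three terminals, let $P(y,y',y'')$ be the permanent of the corresponding $3\times3$ matrix of coordinates. This is a symmetric trilinear form, and $P(y,y,y)=0$ for every arc $y$. Taking an alternating sum shows that

$$P(v,\delta_i,\delta_j)=0\quad\text{whenever }\alpha\beta\ne0\text{ and all four }v\pm\alpha\delta_i\pm\beta\delta_j\text{ are arcs.} \tag{3}$$

With $v=m\pm\delta_k$ we obtain $P(m,\delta_i,\delta_j)=0$ for $i\ne j$, and $P(\delta_1,\delta_2,\delta_3)=0$.

The corresponding determinant of $\delta_1,\delta_2,\delta_3$ also vanishes. Indeed, if the permanent has a nonzero term, it has at least two. If two differ by a transposition, then two of the arcs have the same support. These are then the only nonzero terms and have the same sign, which is impossible. If two differ by a 3-cycle, they are again the only nonzero terms, and the determinant equals the permanent up to sign.

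Hence $\Gamma=\langle\delta_1,\delta_2,\delta_3\rangle$ is a plane, and Lemma 2 leaves two cases.

(i) $\Gamma=\langle s,t\rangle$ is a coordinate plane. On terminals $s,t,d$ we have $P(v,\delta_1,\delta_2)=v_d(\delta_{1s}\delta_{2t}+\delta_{1t}\delta_{2s})$. The bracket is nonzero, because $\delta_1,\delta_2$ are independent arcs. So if $P(v,\delta_1,\delta_2)$ vanishes for all triples of terminals, then $v\in\Gamma$.

(ii) $\Gamma$ is a triangle. Rescale so that $t_1,t_2,t_3$ are terminals. Then $P(v,t_1-t_2,t_2-t_3)$ equals $v_1-v_2+v_3$ on these terminals, and $v_d$ on $t_1,t_2,d$. By symmetry, if all the $P(v,\delta_i,\delta_j)$ with $i\neq j$ vanish, then $v=0$.

Thus $m\in\Gamma$, with $m=0$ in case (ii), and the port of $N$ is $\Gamma$.

Let $h\notin\langle T\rangle$ be a process. Suppose it has the direction of a pair, say $h-(n_1+\delta_1)\in\langle T\rangle$. This difference lies in $\Gamma$, since otherwise replacing $n_1-\delta_1$ by $h$ would give a knot with three independent trade-offs.

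If $h$ has another direction, then for all $i\ne j$ we can write $h=\alpha n_i+\beta n_j+v_{ij}$ with $\alpha\beta\ne0$ and $v_{ij}\in\langle T\rangle$. Statement (3) applies to $v_{ij}$. In case (i) it gives $v_{12}\in\Gamma$. In case (ii) the three $v_{ij}$ coincide, because $m=0$, and hence they vanish. In every case $h\in\langle N\rangle$. ∎

For $S\subseteq E$ let $\lambda(S)=\dim\bigl(\langle S\rangle\cap\langle T\cup(E\setminus S)\rangle\bigr)$.

**Lemma 7.** *If $N$ is a knot in a minor of a substitutive system, then $\lambda(S)\le2$ for some $S$ with $N\subseteq S\subseteq E$.*

**Proof.** By induction on $|E|$. Let $N$ be a knot after contracting $K$. Adding to $K$ a process outside $\langle N\cup K\cup T\rangle$ preserves this, so we may assume there is no such process. By Lemma 6, the port of $N\cup K$ is a plane, and every process lies in $\langle N\cup K\rangle$ or in $\langle K\cup T\rangle$.

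If all processes outside $\langle T\rangle$ lie in $\langle N\cup K\rangle$, they form the required set $S$. Otherwise some process $h\in\langle K\cup T\rangle$ lies in neither $\langle T\rangle$ nor $\langle N\cup K\rangle$. Exchange $h$ for a member of $K$ to obtain $K'$ with $\langle K'\cup T\rangle=\langle K\cup T\rangle$. After contracting $K'$, the set $N$ satisfies (K1). It also satisfies (K2), because $h\notin\langle N\cup K\rangle$ implies $\langle N\rangle\cap\langle K'\rangle\subseteq\langle K\rangle$.

The induction hypothesis therefore applies both after deleting $h$ and after contracting $h$. Let $S_1$ and $S_2$ be the resulting sets. Submodularity of rank, in the form known as the Bixby–Coullard inequality, gives

$$\lambda(S_1\cap S_2)+\lambda(S_1\cup S_2\cup\{h\})\le\lambda_{\setminus h}(S_1)+\lambda_{/h}(S_2)+1\le5 .$$

One of the two sets on the left is as required. ∎

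## 3. The Structure of Substitutive Systems

**Theorem 1.** *A system $(E,T)$ is substitutive if and only if there is a linearly independent set $W\supseteq T$ such that $(E,W)$ is substitutive and each of its pieces has a port of dimension at most two. Every member of $W$ can be chosen congruent, modulo $\langle E\rangle$, to a positive multiple of a terminal.*

**Proof.** Sufficiency is Lemma 1. We prove necessity by induction on $\dim\langle E\cup T\rangle-|T|$. If no piece has a port of dimension three or more, take $W=T$. Otherwise Lemma 3 gives a tripod. If its center $p$ is a joint, apply the induction hypothesis to $(E,T+p)$.

If it is not, Lemmas 5 and 7 give a set $S$ with $\lambda(S)\le2$ and $\dim\langle S\rangle\ge4$. Put $H=\langle T\cup(E\setminus S)\rangle$, so that $S\not\subseteq H$. Replacing $S$ by one of its components modulo $H$, and redefining $H$, we may assume in addition that $S$ is connected modulo $H$.

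Let $\Gamma=\langle S\rangle\cap H$. Treat a basis of $H$ as terminals, and let $S^\circ$ contain one trade-off of $S$ in each direction. Because $\dim\Gamma\le2$, the spaces $\langle X\rangle\cap H$ with $X\subseteq S$ are exactly the spans of subsets of $S^\circ$. With $E^\circ=(E\setminus S)\cup S^\circ$, it follows that

$$\{\langle X\rangle\cap H:X\subseteq E\}=\{\langle X\rangle:X\subseteq E^\circ\}. \tag{4}$$

So $E$ and $E^\circ$ have the same trade-offs on any set of terminals in $H$. The induction hypothesis gives a set $W\subseteq H$ for $(E^\circ,T)$, and by (4) the system $(E,W)$ is substitutive.

It remains to bound the ports. If $S^\circ\subseteq\langle W\rangle$, put $B^\circ=S^\circ$. Otherwise the members of $S^\circ$ outside $\langle W\rangle$ span $\Gamma$ and lie in one piece $B^\circ$ of $(E^\circ,W)$. For $\dim\Gamma=2$, this uses $|S^\circ|\ge3$, which holds by Lemma 3.

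In both cases $B=(B^\circ\setminus S^\circ)\cup S$ satisfies $\langle B\rangle\cap H=\langle B^\circ\rangle$. Hence $B$ is a union of pieces of $(E,W)$ and has the same port as $B^\circ$. Every other piece of $(E,W)$ lies in a piece of $(E^\circ,W)$. ∎

We now translate the theorem into matrices. Call $(A,C)$ and $(QA,\,C+RA)$ *equivalent* if $Q$ is invertible. Equivalent models generate the same problems (L). A *network model* is a model with the following form.

(N1) The processes are partitioned into *blocks*. The rows are partitioned into *nodes*, which include all rows of $C$, and *private rows*.

(N2) Each private row involves at most one block, and each block has entries in at most three nodes.

(N3) With the nodes as terminals, each block is substitutive and has a port of dimension at most two.

The model is *pure* if every vector in the port of a block has coordinate sum zero, so that blocks conserve flow. If all blocks are single columns and there are no private rows, we have an ordinary network, with gains in general and without them in the pure case.

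**Corollary 1.** *A model is equivalent to a network model if and only if all its trade-offs are arcs. It is equivalent to a pure one if and only if all its trade-offs are multiples of differences $s-t$ of terminals.*

**Proof.** Every circuit on the nodes lies in one block, so "only if" follows from Lemma 1 and, in the pure case, conservation of flow.

Conversely, take $W$ from Theorem 1 and use the pieces as blocks. By Lemmas 2 and 3, each port involves at most three members of $W$. For each piece $S$ choose a basis of a complement of its port in $\langle S\rangle$. These vectors and $W$ are independent; extend them to a basis of the whole space. This basis contains $T$, so it yields an equivalent model, which satisfies (N1)–(N3).

If all trade-offs have sum zero, some linear form $\varphi$ vanishes on $E$ and equals 1 on $T$. By the last assertion of Theorem 1 it is positive on $W$. Scaling the nodes so that $\varphi=1$ on $W$ makes the model pure. ∎

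**Example 1.** Blocks with three nodes cannot be avoided. Take the constraints $x_1+x_1'=x_2+x_2'=x_3+x_3'$ and outputs $x_i'-x_{i-1}'$, with indices modulo 3. All trade-offs are multiples of differences, and the six processes form a knot. Were they all arcs on some $W\supseteq T$, each pair would involve exactly one node outside $T$. These three nodes would be distinct, yet dependent modulo $\langle T\rangle$. So some piece has more than one process. Apart from single processes, the only subsets with $\lambda\le2$ that are not spanned by $T$ and the other processes is the whole knot, whose port is a triangle.

## 4. Optimality of the MAA in Linear Models

We use one standard fact: every $x\in\ker A$ is a sum of circuits that agree with $x$ in sign wherever they are nonzero (Rockafellar 1969). To *add a source* to a model is to append to $C$ the negative of the sum of its rows.

**Theorem 2 (Main result).** *For divisible resources the following statements are equivalent.*

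(i) *The MAA solves* (L) *for all data.*

(ii) *Every trade-off is a multiple of a terminal or of a difference of two terminals.*

(iii) *After adding a source, the model is equivalent to a pure network model.*

*If $A$ and $C$ are integer and the discrete MAA is optimal for all integer $b,c,l,u$ and all $g$, then* (iii) *holds as well.*

**Proof.** Corollary 1 gives (ii) ⇔ (iii).

(i) ⇒ (ii). Let $x$ be a circuit and $y=Cx=y^+-y^-$. Take

$$b=0,\qquad l=\min(0,x),\qquad u=\max(0,x),\qquad c=y^- . \tag{5}$$

The feasible process levels are $\theta x$ with $0\le\theta\le1$. If (ii) fails for $y$, then up to sign one of two cases occurs.

*Case 1: $y_s,y_t>0$ for some $s\ne t$.* Give $s$ and $t$ the returns $z_s/y_s$ and $z_t/y_t$, give the other activities negative returns, and let $\theta x$ cost $3\theta/2$. The MAA stops at $0$, while the value $1/2$ is attainable.

*Case 2: $y=\alpha s-\beta t$ with $\alpha>\beta>0$.* Use the objective $z_s+\kappa z_t$ with $1<\kappa<\alpha/\beta$. The MAA raises $z_t$ to $\beta$ and stops with value $\kappa\beta$, while $\alpha$ is attainable.

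In the discrete case take $x$ integer with coprime entries, so that $\theta\in\{0,1\}$. The same data defeat the MAA, which proves the last assertion.

(ii) ⇒ (i). We use the exchange argument familiar from networks (Murota 2003). Let $z,z'\in F$ have optimal process levels $x,x'$, and decompose $x'-x$ into circuits as above. Each circuit with nonzero output, and each change in the slack of a constraint $z_t\le(Cx+c)_t$, is a flow on an arc among the activities and a source $0$. The net inflow at the activities is $z'-z$.

If $z_s'>z_s$, this flow contains a path to $s$ from some $t$ with $z'_t<z_t$, or from $t=0$, which we read as the zero vector. Move both solutions toward each other along this path. By concavity, for all small $\epsilon>0$,

$$r(z+\epsilon(s-t))+r(z'-\epsilon(s-t))\ge r(z)+r(z'). \tag{6}$$

If $z'\ge z$, then $t=0$. So no marginal return increases when the allocation grows. Since $r$ is polyhedral, marginal returns take finitely many values, and each step lowers one of them. The MAA therefore terminates, at a point that no larger allocation improves.

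It remains to show that each point reached lies below an optimum. Suppose this holds before a step that raises $s$ at marginal return $\rho>0$ and ends at $z'$. Among the optima above the old point, choose $z$ with $z_s$ largest. If $z_s<z_s'$, apply (6). Lowering $s$ by $\epsilon$ from $z'$ loses $\epsilon\rho$, and raising $t$ by $\epsilon$ regains at most $\epsilon\rho$. Thus $z+\epsilon(s-t)$ is also an optimum above the old point, a contradiction. Hence $z\ge z'$. ∎

Let $X=\{x:Ax=b,\ l\le x\le u\}$. The outputs are *substitutes* if the profit function

$$\pi(q)=\max\Bigl\{q\cdot Cx+\sum_e g_e(x_e):x\in X\Bigr\}$$

is submodular in the prices $q\ge0$. That substitutability can be read from edge directions is well known (see Baldwin and Klemperer 2019). Corollary 1 turns this into a statement about the matrix.

**Theorem 3.** *The outputs of a divisible model are substitutes for all data if and only if the model is equivalent to a network model.*

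**Proof.** Suppose a trade-off has $y_s,y_t>0$. Use (5), let $\theta x$ cost $\theta$, and put $q=s/y_s$ and $q'=t/y_t$. Then $\pi(0)=\pi(q)=\pi(q')=0$, but $\pi(q+q')=1$.

Now let all trade-offs be arcs. Let $x$ and $x'$ be optimal for $q\vee q'$ and $q\wedge q'$, and decompose $x-x'$ into circuits. The output of each circuit has at most one positive entry. So one of $q,q'$ values it at least as highly as $q\vee q'$ does; assign the circuit to that price vector. Adding to $x'$ the circuits assigned to $q$, and separately those assigned to $q'$, gives two points of $X$. By concavity their profits at $q$ and $q'$ total at least $\pi(q\vee q')+\pi(q\wedge q')$. Now apply Corollary 1. ∎

If the processes carry no costs, optimality of the MAA requires only that $F$ be a polymatroid. More models have this property; a single process with several joint outputs is an example. Nevertheless, no new regions arise. Call $F$ *network-based* if it is the set of nonnegative net inflow vectors at $T$ over all flows from a source in some capacitated network.

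**Theorem 4.** *Suppose the divisible region $F$ of a model is a polymatroid for all $b,c,l,u$. Then $F$ is always network-based, for a network with at most $6|E|+|T|$ arcs.*

**Proof.** Let a trade-off $y$ have entries of both signs. With the data (5), the maximal points of $F$ form the segment from $y^-$ to $y^+$. Edges of the base polytope of a polymatroid are parallel to differences $s-t$ (Topkis 1984), so $y$ is a multiple of a difference.

Fix the data, and let $X^*$ be the face of $X$ on which the total output is largest. Applying the hypothesis with a large $c$ shows that every point of $CX$ lies below a point of $CX^*$. So $X$ may be replaced by $X^*$.

Let $E^*$ consist of the processes that are not fixed at a bound throughout $X^*$. Some point of $X^*$ lies strictly within all their bounds. Hence every trade-off of $E^*$ has sum zero, and so is a multiple of a difference. By Corollary 1, $E^*$ is equivalent to a pure network model.

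Choose $x^0\in X^*$ with $z^0=Cx^0+c\ge0$. For each block, consider the node flows caused by those changes from $x^0$ that respect its bounds and private rows. They form a polytope containing $0$ whose edges are parallel to trade-offs of the block, that is, to differences of nodes. On at most three nodes, such a polytope is defined by conservation of flow and bounds on single coordinates. It is therefore realized by a new node joined to these nodes by at most six arcs.

Finally, add an arc of capacity $z^0_t$ from the source to each $t$. The nonnegative net inflow vectors of this network lie in $F$ and include its maximal points. By path decomposition they are closed downward, so they form $F$. ∎

**Remark.** Živný, Cohen and Jeavons (2009) exhibit a submodular function on four elements that is not a minimum cut function, even with auxiliary nodes. After normalization and the addition of a modular function it is a rank function. By Theorem 4, no model of any size that gives polymatroids for all data generates this polymatroid.

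**Proposition 1.** *For rational $A$ and $C$, conditions* (i)–(iii) *of Theorem 2 can be tested in polynomial time.*

**Proof.** Add a source. We must decide whether the system is substitutive, and may assume it has at least three terminals. Add to $E$ the set $\Delta$ of differences of terminals, one for each pair; this does not affect the answer. Now $\langle E\rangle\cap\langle T\rangle=\langle\Delta\rangle$. Delete zero and parallel vectors, keeping $\Delta$, and let $M$ be the matroid of the vectors in $E$.

If $M$ has a 1- or 2-separation, one side spans $\Delta$. The other side, less $\Delta$, is a set $S$ with $\lambda(S)\le1$ that is not spanned by the remaining processes. By (4) we may replace $S$ by at most one vector without changing the trade-offs. This amounts to passing to a proper minor. Such separations can be found in polynomial time by matroid intersection, so we may assume that $M$ is 3-connected.

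We claim that the system is substitutive if and only if $M$ has no four-point line as a minor. Suppose a trade-off has $y_s,y_t>0$. Contract in $M$ all but one process of its circuit, and identify all terminals other than $s,t$ by contracting differences. Then $y$ and the three remaining differences form a four-point line.

Conversely, if a 3-connected matroid has such a minor, it has one through any two given elements (Seymour 1981). Take these to be $t_1-t_2$ and $t_2-t_3$. One of the other two points gives a trade-off on $\{t_1,t_2,t_3\}$ with three nonzero entries. By Lemma 1, the system is not substitutive.

By Tutte's theorems, a real matroid has no four-point line minor exactly when it is regular. Regularity can be tested in polynomial time (Truemper 1982). ∎

## 5. Discrete Models with Bounds on Groups of Activities

We now drop the processes and allow an arbitrary objective $r:\mathbf N^T\to\mathbf R$. Let $F\subseteq\mathbf N^T$ be finite and closed downward, and let it contain every unit vector $e^i$. Federgruen and Groenevelt's conditions survive translation of the objective and of the region. Accordingly, for $b\in\mathbf N^T$, $y\in F$ and separable concave $g$, consider

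$$\text{maximize}\quad r(b+z)+g(z)\qquad\text{subject to}\quad y+z\in F,\quad z\in\mathbf N^T. \tag{Q}$$

For $i,j\in T$, possibly equal, put

$$a_{ij}(b)=r(b+e^i)+r(b+e^j)-r(b)-r(b+e^i+e^j).$$

Call $S\subseteq T$ *aggregable* if $r(z)=r_1(z_S)+r_2(z(S),z_{T\setminus S})$ for some functions $r_1,r_2$, where $z(S)=\sum_{i\in S}z_i$. This holds if and only if $a_{ik}\equiv a_{jk}$ for all $i,j\in S$ and $k\notin S$. Indeed, both conditions say that the effect of a transfer within $S$ does not depend on $z_{T\setminus S}$.

**Theorem 5.** *The MAA solves* (Q) *for all $b,y,g$ if and only if both of the following hold.*

(i) *$F$ is a polymatroid that can be defined by bounds $z(S)\le V(S)$ on aggregable groups.*

(ii) *For all $b$, we have $a_{ij}\ge0$ whenever $e^i+e^j\in F$, and $a_{ij}\ge\min(a_{ik},a_{jk})$ whenever in addition $k\ne i,j$ and $e^i+e^k,\ e^j+e^k\in F$.*

**Proof.** Given $b$ and $y$, consider only activities with $y+e^i\in F$. Let $\bar a_{ij}=a_{ij}(b)$ if $y+e^i+e^j\in F$, and $\bar a_{ij}=\infty$ otherwise. Both directions use the conditions

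$$\bar a_{ij}\ge0,\qquad \bar a_{ij}\ge\min(\bar a_{ik},\bar a_{jk})\quad(k\ne i,j). \tag{7}$$

*Necessity.* Through $g$ we can impose upper bounds on $z$ and prescribe the gain of each first unit at $z=0$. If $\bar a_{ij}<0$, impose $z\le e^i+e^j$ and use gains $\bar a_{ij}/4$. The MAA stops at $0$, though $e^i+e^j$ is better. If $0\le\bar a_{ij}<v<\min(\bar a_{ik},\bar a_{jk})$, impose $z\le e^i+e^j+e^k$. Use gain $v$ for $i$ and $j$, and slightly more for $k$. The MAA stops at $e^k$, though $e^i+e^j$ is better. This proves (7), and $y=0$ gives (ii).

If $F$ is not a polymatroid, then below some vector $u$ it has maximal points $z,z'$ with $z(T)<z'(T)$. Take $y=0$. Let $g$ pay $\Lambda(1+\epsilon)$ per unit up to $z$, then $\Lambda$ up to $u$, and $-\Lambda$ beyond. For small $\epsilon$ and large $\Lambda$, the MAA stops at $z$, though $z'$ is better.

So $F$ is a polymatroid, say with rank function $V$. It is defined by the bounds on the closed, inseparable sets (Edmonds 1970). Let $S$ be such a set and $k\notin S$. Join $i,j\in S$ if $y+e^i$ and $y+e^j$ are bases of $S$ for some $y\ge0$. This graph is connected: bases are linked by single exchanges, so a proper component would separate $S$. For such $i,j,y$ we have $\bar a_{ij}=\infty$, while $\bar a_{ik}$ and $\bar a_{jk}$ are finite because $S$ is closed. By (7), $a_{ik}\equiv a_{jk}$. Hence $S$ is aggregable.

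*Sufficiency.* We first verify (7). Let $\bar a_{ij}$ be finite; it is nonnegative by (ii). Since $F$ is a polymatroid, we may assume $\bar a_{jk}$ is finite. If $\bar a_{ik}$ is finite too, (ii) applies. Otherwise some aggregable group contains $i$ and $k$ and has slack 1 at $y$. It does not contain $j$, so $a_{ij}=a_{jk}$.

Next, for disjoint $\{i,j\}$ and $\{k,l\}$,

$$\bar a_{ij}+\bar a_{kl}\ge\min(\bar a_{ik}+\bar a_{jl},\ \bar a_{il}+\bar a_{jk}). \tag{8}$$

To see this, assume $\bar a_{ij}\le\bar a_{kl}$ and consider the submatrix with rows $i,j$ and columns $k,l$. By (7), each column has an entry at most $\bar a_{ij}$, and each row an entry at most $\bar a_{kl}$. If the two column entries lie in different rows, use them. Otherwise combine the entry of the other row with the one diagonally opposite.

We now use two known results. A function whose domain is a polymatroid and whose second differences satisfy (7) and (8) everywhere is M$^\natural$-concave; this is the local exchange theorem (Murota 2003, Theorem 6.4). The MAA maximizes every M$^\natural$-concave function on a polymatroid domain (Murota and Shioura 1999). Adding $g$ only increases the $\bar a_{ii}$, which preserves (7) and (8). So the MAA solves (Q). ∎

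**Example 2.** Partition the activities into divisions. The MAA is optimal for an arbitrary M$^\natural$-concave return within each division and an arbitrary polymatroid on the division totals. It is also optimal for an arbitrary M$^\natural$-concave function of the totals and an arbitrary polymatroid within each division. For separable concave $r$ every group is aggregable, and we recover the separable case of Federgruen and Groenevelt's theorem.

**Remark.** Condition (ii) is the local test for gross substitutes of Reijnierse, van Gellekom and Potters (2002), restricted to feasible pairs. Balkanski and Paes Leme (2018) give a pointwise criterion for a sum to preserve gross substitutes. Kojima, Sun and Yu (2020) determine the constraints that preserve it for certain entire classes of set functions. Condition (i) is a global criterion for each individual objective, under translations.

## 6. Concluding Remarks and Related Problems

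Our conditions concern optimality for all data, including lower bounds. For particular data the MAA may succeed in any model.

Blocks with two nodes can be arbitrarily complicated inside. When gains are present, (N3) is a sign condition on such blocks for which we have no efficient test. Proposition 1 covers only the pure case.

For the discrete version of (L) we have shown that the network structure is necessary. It is not sufficient, as a single costly process that yields lots of two units shows. We also do not know whether Theorem 4 holds for integer programs. Parity enters there, since the vertex sets covered by matchings of a nonbipartite graph provide examples.
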